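# The Worst Case of the Online Stage in Multi Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The OBSCURE algorithm for $p$-norm Multi Kernel Learning begins with a Perceptron with margin that samples the training set uniformly at random. On separable data, with a hinge loss, this stage converges to a solution whose norm is at most $2+\kappa$ times the optimal one, where $\kappa$ is a normalized learning rate. In experiments it is often nearly optimal.

We determine how far the guarantee can be improved. Let $2+\kappa-\Delta$ be the worst expected ratio over separable training sets of at most $N$ examples, with repetitions allowed. As $N\to\infty$ we prove that 1) for $p=2$ and $\kappa\ln N\to0$, $\Delta\sim\pi^2/\ln N$; 2) for the same rates the worst case over all $p\in(1,2]$ is $\Delta\sim4/\ln N$, attained with two kernels of which the algorithm selects the wrong one; 3) for $p=2$ and every fixed $\kappa>0$, $\ln(1/\Delta)\sim\sqrt{2\ln(1+\kappa)\ln N}$. The first and third results also give the worst case of the classical Perceptron with margin under uniform sampling.

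**Keywords:** multiple kernel learning, Perceptron with margin, stochastic subgradient descent, implicit bias, lower bounds

## 1. Introduction

A simple way to look for a large margin classifier is to let the Perceptron update whenever the score of an example is below one (Duda and Hart, 1973). This is stochastic subgradient descent on the hinge loss, with a constant learning rate and no regularizer. The classical analysis guarantees a fraction of the maximum margin that tends to one half as the learning rate vanishes (see, for example, Li et al., 2002).

Orabona, Jie, and Caputo (2012) use a group norm version of this method as the first stage of OBSCURE, their solver for $p$-norm Multi Kernel Learning (MKL). The stage supplies a starting point and a radius $R$ to a batch optimizer. Their Theorem 4 states that, on separable data, $R$ exceeds the optimal norm by a factor of at most $2+\eta L^2$, where $\eta$ is the learning rate and $L$ bounds the subgradients. They observe that the first stage alone is often almost optimal, and they point out that their theory does not explain this.

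Better guarantees are known for modified methods. One can always update on the worst example (Krauth and Mézard, 1987), or change the update rule or the threshold (Gentile, 2001; Li and Long, 2002; Panagiotakopoulos and Tsampouka, 2011; Ho-Nguyen et al., 2025). One can also use a loss with an exponential tail, for which gradient and mirror descent converge in direction to a maximum margin solution (Soudry et al., 2018; Sun et al., 2022). For general convex functions, the factor two also appears in the analysis of gradient flow (Lemaire, 1996), and gradient descent need not select a solution of minimum norm (Dauber et al., 2020).

For the unmodified method, the classical proof holds for any order of the examples and makes no use of random sampling. We know of no earlier improvement of the bound under uniform sampling, and of no matching example.

This paper provides both. Put $\kappa=\eta L^2/p$, and consider the worst expected ratio between $R$ and the optimal norm over separable training sets of at most $N$ examples. For $p=2$ we prove that it equals

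$$2-\frac{\pi^2+o(1)}{\ln N}\qquad\text{if }\kappa\ln N\to0,$$

$$2+\kappa-\exp\Big(-(1+o(1))\sqrt{2\ln(1+\kappa)\ln N}\Big)\qquad\text{if }\kappa\text{ is fixed}.$$

If the worst case is also taken over $p\in(1,2]$, the constant $\pi^2$ in the first formula becomes $4$. The guarantees cover the binary and multiclass hinge losses, and do not depend on the margin, the dimension, or the number of kernels. The matching examples are binary.

Our analysis uses an earlier iterate as the competitor, an idea of Zhang (2004) and Shamir and Zhang (2013). Attia et al. (2025) use a refinement of that idea to bound the loss of the last iterate on smooth problems. We use it to show that a run which ends far from the optimum must spread its motion over many time scales, while $N$ examples supply only about $\ln N$ of them. Spiraling gradient trajectories (Daniilidis et al., 2010) and geometrically separated time scales (Gupta et al., 2021) have appeared in other constructions for convex functions.

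Section 2 describes the algorithm and the quantity that we study. Section 3 proves the guarantees and Section 4 constructs the matching training sets. Section 5 discusses what remains open.

## 2. The Online Stage of $p$-norm Multi Kernel Learning

We first fix the notation, then recall the algorithm and put it in a normalized form.

### 2.1 Definitions

#### 2.1.1 Norms

A vector $w=[w^j]_1^F$ has one Euclidean block for each of the $F$ kernels. Let $1<p\le2$ and $1/p+1/q=1$. We write $\|w\|=(\sum_j\|w^j\|_2^p)^{1/p}$, and $\|\cdot\|_*$ for the dual norm, in which $q$ replaces $p$. The gradient of $\frac12\|\theta\|_*^2$ is

$$\Psi(\theta)=\Big[\big(\|\theta^j\|_2/\|\theta\|_*\big)^{q-2}\theta^j\Big]_1^F,\qquad \Psi(0)=0 .$$

It satisfies $\|\Psi(\theta)\|=\|\theta\|_*$ and $\Psi(\theta)\cdot\theta=\|\theta\|_*^2$.

By Hölder's inequality, the second derivative of $\|\theta\|_*^q$ along $u$ is at most $q(q-1)\|\theta\|_*^{q-2}\|u\|_*^2$. Since $x^{2/q}$ is concave, that of $\|\theta\|_*^2$ is at most $2(q-1)\|u\|_*^2$ for $\theta\ne0$. Hence

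$$\|\theta+u\|_*^2\le\|\theta\|_*^2+2\Psi(\theta)\cdot u+(q-1)\|u\|_*^2. \tag{1}$$

#### 2.1.2 Losses

Example $i$ is described by a finite set $Z_i$ of vectors with $\|z\|_*\le L$, and its loss is

$$\ell_i(w)=\max_{z\in Z_i}\max(0,\,1-w\cdot z).$$

The binary hinge loss has $Z_i=\{y_i\phi(x_i)\}$. The multiclass one has $Z_i=\{\phi(x_i,y_i)-\phi(x_i,y):y\ne y_i\}$. We call $w\cdot z$ the *score* of $z$, and we call an example *violated* if its loss is positive.

Training sets may contain repeated examples. They are always separable, and $v^*$ denotes the vector of minimum norm with zero loss. For all sufficiently small values of the regularization parameter, $v^*$ is also the solution of the $p$-norm MKL problem.

### 2.2 The Algorithm

**Algorithm 1** First stage of OBSCURE, run to convergence

1. Set $\theta=w=0$.
2. While some example is violated:
   - draw an example $i$ uniformly at random;
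   - if $\ell_i(w)>0$, take $z\in Z_i$ attaining the loss, and set $\theta\leftarrow\theta+\eta z$ and $w\leftarrow\Psi(\theta)/q$.
3. Return $w$ and $R=\|w\|$.

Throughout the paper,

$$\kappa=\eta L^2/p,\qquad a=2+\kappa,\qquad b=1+\kappa .$$

We study

$$\Delta_p(N,\kappa)=\inf\ \mathbb E\big[a-R/\|v^*\|\big],$$

where the infimum is over all $F$ and all separable training sets of at most $N$ examples.

### 2.3 Normalization

Let $\sigma$ be the norm of a vector with zero loss. Multiply every $z$ by $\sigma$, divide $w$ by $\sigma$, and divide $\theta$ by $q\sigma$. With $\alpha=\eta/(q\sigma^2)$ we obtain a *normalized instance*:

$$\theta\leftarrow\theta+\alpha z,\qquad w=\Psi(\theta),\qquad (q-1)\alpha\|z\|_*^2\le\kappa,$$

and some unit vector $v$ has zero loss. The change of variables can be reversed. The final norm $r_\infty$ of a normalized run is at most $R/\|v^*\|$, with equality when $\sigma=\|v^*\|$. Thus $\Delta_p(N,\kappa)$ is the infimum, over normalized instances, of

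$$\varepsilon=\mathbb E[a-r_\infty].$$

## 3. Analysis

We let the draws occur at the jumps of a Poisson process of rate $1/\alpha$, which does not affect the output. Let $\theta_t,w_t$ be the state at time $t$, let $r_t=\|w_t\|$, and let $\tau$ be the time of the last update. Draws continue after $\tau$, with no effect. Define:

- $S_t$, equal to $\alpha$ times the number of updates up to time $t$;
- $\Phi_t$, equal to $\alpha$ times the total loss suffered up to time $t$;
- $\Gamma_{s,t}=\alpha\sum\ell_i(w_s)$, summed over the examples $i$ drawn in $(s,t]$;
- $f(t)$, the expected average training loss of $w_t$.

Future draws are independent of the past, so

$$\mathbb E[\Phi_t-\Phi_s]=\int_s^tf,\qquad \mathbb E\,\Gamma_{s,t}=(t-s)f(s). \tag{2}$$

The first lemma collects the basic inequalities, of which (3) and (4) are the usual Perceptron argument.

**Lemma 1** *For $s\le t$,*

$$v\cdot(\theta_t-\theta_s)\ge S_t-S_s, \tag{3}$$

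$$r_t^2-r_s^2\le a(S_t-S_s)-2(\Phi_t-\Phi_s), \tag{4}$$

$$w_s\cdot(\theta_t-\theta_s)\ge S_t-S_s-\Gamma_{s,t}. \tag{5}$$

*Moreover $S_t\le r_t\le a$, and*

$$\int_0^\infty f\le\frac{a\varepsilon}2,\qquad \mathbb E\,r_t^2\le at,\qquad \mathbb E\,\tau\le aN. \tag{6}$$

*If $p=2$, then also*

$$\|w_t-v\|^2\le\|w_s-v\|^2+a\kappa,\qquad\|av-w_t\|^2\le a^2-r_t^2. \tag{7}$$

**Proof** An update with $z\in Z_i$ has $v\cdot z\ge1$ and $w_s\cdot z\ge1-\ell_i(w_s)$. If its loss is $\ell$, then by (1) it increases $r^2$ by at most $2\alpha(1-\ell)+\alpha\kappa$. Summing gives (3)–(5).

With $s=0$ we get $S_t\le r_t$ and $2\Phi_t\le r_t(a-r_t)$. These imply $r_t\le a$ and the first bound in (6). The second follows from $\mathbb ES_t\le t$. Before $\tau$, updates occur at rate at least $1/(\alpha N)$, so $\mathbb E\tau/N\le\mathbb ES_\infty\le a$.

For $p=2$ we have $w=\theta$. Subtracting twice (3) from (4) gives the first bound in (7). The second follows from $r_t^2\le aS_t\le a\,v\cdot w_t$. ■

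We measure the motion between two times by

$$D_{s,t}=r_s^2+r_t^2-2w_s\cdot\theta_t .$$

We always have $D_{s,t}\ge(r_t-r_s)^2$, and for $p=2$ we have $D_{s,t}=\|w_t-w_s\|^2$. Subtracting twice (5) from (4) gives

$$D_{s,t}\le\kappa(S_t-S_s)+2\Gamma_{s,t}-2(\Phi_t-\Phi_s). \tag{8}$$

### 3.1 Small Learning Rates

On a suitable geometric grid of times, the last two terms of (8) almost cancel.

**Lemma 2** *For all $t_0,y>0$ there is $\xi\in[0,1]$ such that the times $s_i=t_0e^{y(i-\xi)}$ satisfy*

$$\mathbb E\sum_{i\in\mathbb Z}D_{s_i,s_{i+1}}\le a\kappa+a\varepsilon\,\frac{e^y-1-y}{y}.$$

**Proof** By (2) and (8), the left side is at most

$$a\kappa+2(e^y-1)\sum_is_if(s_i)-2\int_0^\infty f .$$

The average of $\sum_is_if(s_i)$ over $\xi\in[0,1]$ is $y^{-1}\int_0^\infty f$. Choose $\xi$ for which the sum is at most its average, and use (6). ■

**Theorem 3** *Let $N\to\infty$ and $\kappa\ln N\to0$. Uniformly in $p\in(1,2]$,*

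$$\Delta_p(N,\kappa)\ge\frac{4-o(1)}{\ln N}.$$

*For $p=2$ the constant $4$ can be replaced by $\pi^2$.*

**Proof** Take any sequence of normalized instances. We may assume that $\varepsilon\le10/\ln N$, so $r_\infty\to2$ in probability. Fix $y>0$ and apply Lemma 2 with $t_0=1/\ln N$. Put

$$m=1+\big\lceil y^{-1}\ln(N\ln^2N)\big\rceil,\qquad \Sigma=m\sum_{i=0}^{m-1}D_{s_i,s_{i+1}} .$$

Since $m\kappa\to0$,

$$\mathbb E\,\Sigma\le o(1)+(1+o(1))\,\varepsilon\ln N\cdot\frac{2(e^y-1-y)}{y^2}. \tag{9}$$

We have $s_0\le1/\ln N$ and $s_m\ge N\ln N$. By (6), $r_{s_0}\to0$ in probability, and $w_{s_m}=w_\infty$ with probability tending to one. The Cauchy–Schwarz inequality gives $\Sigma\ge(r_{s_m}-r_{s_0})^2$, so $\mathbb E\Sigma\ge4-o(1)$. Letting $N\to\infty$ and then $y\to0$ in (9) proves the first claim.

Now let $p=2$. By (7), $\|w_\infty-2v\|\to0$ in probability, and $\|w_t-v\|^2\ge\|w_\infty-v\|^2-a\kappa$ for every $t$. So, with probability tending to one, the vectors $w_{s_i}-v$ have norm at least $1-o(1)$, start at $-v+o(1)$, and end at $v+o(1)$. On this event the angles $\psi_i$ between consecutive vectors satisfy

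$$\sum_i\psi_i\ge\pi-o(1),\qquad D_{s_i,s_{i+1}}\ge(4-o(1))\sin^2(\psi_i/2).$$

If some $\psi_i\ge m^{-1/4}$, then $\Sigma$ is at least a constant times $\sqrt m$. Otherwise $\Sigma\ge(1-o(1))\,m\sum_i\psi_i^2\ge\pi^2-o(1)$. Hence $\mathbb E\Sigma\ge\pi^2-o(1)$, and we conclude from (9) as before. ■

The two constants are squared lengths. In any norm, a bad run must cover a distance $2$. In the Euclidean norm it must also go around $v$, along a half circle of length $\pi$.

### 3.2 Fixed Learning Rates

For fixed $\kappa$ the first term in Lemma 2 is too large, because updates can overshoot the threshold while suffering almost no loss. The next lemma limits what overshooting can gain between two times to a factor $b$.

**Lemma 4** *For $s\le t$ we have $r_t\le b\,r_s+\sqrt{a\Gamma_{s,t}}$. If $p=2$, then $x_t=\|av-w_t\|$ satisfies $x_s\le b\,x_t+\sqrt{a\Gamma_{s,t}}$.*

**Proof** Write $\Gamma=\Gamma_{s,t}$ and $S=S_t-S_s$. By (4) and (5),

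$$r_t^2-r_s^2\le aS\le a\,r_s(r_t-r_s)+a\Gamma .$$

Thus $(r_t-r_s)(r_t-br_s)\le a\Gamma$, which implies the first claim.

For $p=2$ let $u=w_t-w_s$. By (4) and (5), $u\cdot w_t=r_t^2-r_s^2-u\cdot w_s\le bS+\Gamma$. With (3) this gives $u\cdot(av-w_t)\ge S-\Gamma$. Then (8) yields

$$\|u\|^2\le\kappa S+2\Gamma\le\kappa\|u\|x_t+a\Gamma .$$

So $\|u\|\le\kappa x_t+\sqrt{a\Gamma}$, and the claim follows from $x_s\le x_t+\|u\|$. ■

**Theorem 5** *Fix $\kappa>0$ and let $N\to\infty$. Uniformly in $p\in(1,2]$,*

$$\Delta_p(N,\kappa)\ge\exp\big(-(2+o(1))\sqrt{\ln b\,\ln N}\big).$$

*For $p=2$ the constant $2$ can be replaced by $\sqrt2$.*

**Proof** We have $\varepsilon>0$ by (6), because the first draw has loss one. It suffices to bound $N$ from below as $\varepsilon\to0$.

Call a time $s$ *good* if $sf(s)\le a\varepsilon$. By (6) and $\ln2>1/2$, every interval $[t,2t]$ with $t>0$ contains a good time. For good $s$ and $t\ge s$, (2) gives

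$$\mathbb E\sqrt{a\Gamma_{s,t}}\le a\sqrt{\varepsilon t/s}. \tag{10}$$

Let $A=a^2\sqrt{2\varepsilon}$, and let $n$ be the largest integer with $(n+1)Ab^n\le1/2$. Then

$$n=(1+o(1))\frac{\ln(1/\varepsilon)}{2\ln b}.$$

Choose good times $s_0\in[\varepsilon,2\varepsilon]$ and $s_{j+1}\in[b^{2j}s_j,\,2b^{2j}s_j]$. By (6), $\mathbb Er_t\le A$ for $t\le s_0$. By Lemma 4 and (10), $\mathbb Er_t\le b\,\mathbb Er_{s_j}+Ab^j$ for $t\in[s_j,s_{j+1}]$. Induction gives $\mathbb Er_t\le(j+1)Ab^j$ for all $t\le s_j$. In particular,

$$\mathbb Er_t\le1/2\qquad\text{for all }t\le\varepsilon\,b^{n(n-1)}. \tag{11}$$

At $t_0=N/\varepsilon$ we have $\mathbb P(\tau>t_0)\le a\varepsilon$, so $\mathbb Er_{t_0}\ge a-\varepsilon-a^2\varepsilon>1/2$. Hence $b^{n(n-1)}\le N/\varepsilon^2$. This means $\ln N\ge(1-o(1))\ln^2(1/\varepsilon)/(4\ln b)$, which is the first claim.

For $p=2$ we also argue backward from $t_0$. By (7), $\mathbb Ex_{t_0}^2\le2a\varepsilon+a^3\varepsilon\le A^2$. Choose good times $t_{j+1}\in[b^{-2j}t_j/2,\,b^{-2j}t_j]$. Lemma 4 and (10) give $\mathbb Ex_{t_j}\le(j+1)Ab^j$, so $\mathbb Er_{t_n}\ge a-1/2$. Since $t_n\le b^{-n(n-1)}N/\varepsilon$, (11) implies $b^{2n(n-1)}\le N/\varepsilon^2$. This is the second claim. ■

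## 4. Worst-Case Training Sets

We now construct binary normalized instances that match Theorem 3 and the Euclidean part of Theorem 5. An example is identified with its vector $z$, and its multiplicity in the training set sets its time scale.

### 4.1 Small Learning Rates

For large $N$ put

$$k=\lceil\ln N\rceil,\qquad m=\lfloor k(\ln N-7\ln\ln N)\rfloor,$$

so that $k/m\sim1/\ln N$ and $m\sim\ln^2N$. Both constructions have $m$ distinct examples, with the following multiplicities.

**Lemma 6** *Given $s_1,\dots,s_m\in[1/m,1]$, there are positive integers $M_i$ with sum at most $N$ such that the numbers $n_i=M_i/s_i$ satisfy*

$$\sum_{i\ge j}(i-j)\,n_i\le k\sum_{i\ge j}n_i\qquad\text{for every }j.$$

**Proof** Set $M_m=1$ and $M_i=\lceil s_i(1+1/k)n_{i+1}\rceil$. Then $n_m\le m$ and

$$(1+1/k)\,n_{i+1}\le n_i\le(1+1/k)\,n_{i+1}+m .$$

The upper bound gives $\sum_iM_i\le m^3e^{m/k}\le N$. The lower bound shows that the tails $T_j=\sum_{i\ge j}n_i$ satisfy $T_{j+1}\le\frac k{k+1}T_j$. Hence $\sum_{i\ge j}(i-j)n_i=\sum_{d\ge1}T_{j+d}\le kT_j$. ■

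We will fix the data and let $\alpha\to0$. These instances are admissible for every $\kappa>0$ once $\alpha$ is small enough.

We use the following martingale fact. Suppose that, in some region of states, an update changes a function $V$ by $O(\alpha)$, and that the mean change, given that an update occurs, is at least $-O(\alpha^2)$. There are $O(1/\alpha)$ updates, so the martingale part has variance $O(\alpha)$. By Kolmogorov's inequality, with probability tending to one,

$$V\ge V(\text{initial state})-\alpha^{1/3} \tag{12}$$

holds up to and including the first exit from the region.

**Theorem 7** *For large $N$ there is a training set of at most $N$ examples, with one kernel of rank two, such that for every $p$, with probability tending to one as $\alpha\to0$,*

$$r_\infty\ge2-\frac{\pi^2+o(1)}{\ln N}.$$

*The $o(1)$ term depends only on $N$.*

**Proof** With one kernel the norm is Euclidean and $w=\theta$. Put $\varphi_i=i\pi/(m+1)$, $z_i=(1,\cot\varphi_i)$ and $v=(1,0)$. Apply Lemma 6 with $s_i=\sin\varphi_i$.

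Write $w-v=\rho(-\cos\varphi,\sin\varphi)$, so that initially $\rho=1$ and $\varphi=0$. With $\psi_i=\varphi_i-\varphi$ we have $w\cdot z_i=1-\rho\sin\psi_i/s_i$. Consider the region $\rho\ge1/2$, $-\varphi_1<\varphi<\varphi_m$. There the violated examples are $z_j,\dots,z_m$, for some $j$ with $0<\psi_j<2\varphi_1$.

Let $h=(k+2)\varphi_1$, $c=h/(1-h)$, and $V=\ln\rho+c\varphi$. An update with $z_i$ changes $V$ by

$$\frac{\alpha}{\rho s_i}\,(c\cos\psi_i-\sin\psi_i)+O(\alpha^2).$$

Its probability is proportional to $M_i=n_is_i$. By Lemma 6, the mean of $\psi_j,\dots,\psi_m$ with weights $n_i$ is at most $h$. Also $c\cos\psi-\sin\psi\ge c-(1+c)\psi$ for $\psi\ge0$, and $c=(1+c)h$. So the mean change is at least $-O(\alpha^2)$, and (12) applies.

By (7), used with $\kappa=O(\alpha)$, we have $\rho\le1+O(\alpha)$. So (12) gives $\varphi\ge-O(\alpha^{1/3})$ and $\rho\ge e^{-c\pi}-O(\alpha^{1/3})>1/2$. The run cannot end inside the region, hence it leaves through $\varphi=\varphi_m$. At that moment

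$$v\cdot w\ge1+e^{-c\pi}\cos\varphi_1-O(\alpha^{1/3}).$$

Since $v\cdot w$ never decreases, this is a lower bound on $r_\infty$. Finally, $c\sim\pi/\ln N$ and $\varphi_1=O(\ln^{-2}N)$. ■

The same data show that Theorem 3 needs random sampling. Keep one copy of each example and present them in order, each until it is satisfied. As $\alpha\to0$, each multiplies $\rho$ by $\cos\varphi_1$, so $m$ examples already give the ratio $2-O(1/m)$.

When $p$ is close to one, the iterate no longer has to go around $v$. It can move almost straight along a worse kernel.

**Theorem 8** *For large $N$ there is a training set of at most $N$ examples, with two kernels of rank one, such that for every $q\ge\ln^3N$, with probability tending to one as $\alpha\to0$,*

$$r_\infty\ge2-\frac{4+o(1)}{\ln N}.$$

*The $o(1)$ term depends only on $N$. On the same event the output $(w_1,w_2)$ has $0\le w_1\le w_2/\sqrt N$, whereas the optimum has $0\le v_2^*\le v_1^*/\sqrt N$.*

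**Proof** Put $\beta=(2k+3)/m$, $\rho=2-2\beta-4/m$, and $\rho_i=i\rho/m$. Take $z_i=(1,1/\rho_i)$ and $v=(1,0)$, each coordinate being one block. Apply Lemma 6 with $s_i=i/m$.

The minimum norm solution of the constraint given by $z_m$ is proportional to $(1,\rho^{1-q})$. It satisfies the other constraints too, which proves the claim on $v^*$.

Write $\theta=(S,Y)$, and consider the region where $Y<1/(6m)$ or $S\le(1-1/m)Y$. In the first case all examples are violated, because $S\le2Y$ and $\|z_i\|_*\le2m$. In the second case let $\chi=(1-1/m)^{q-1}$, so that $\chi\le N^{-1/2}\le1/(4m)$. The formula for $\Psi$ gives

$$0\le w_1\le\chi w_2,\qquad Y/(1+\chi)\le w_2\le Y. \tag{13}$$

An update from this region requires $w_2<\rho$. For small $\alpha$ it therefore leaves $Y\le\rho+1/m<2$. Moreover, by (13), a satisfied example has

$$\rho_i\le(1+2\chi)Y\le Y+1/m. \tag{14}$$

The scores are nonincreasing in $i$. So the violated examples are $z_j,\dots,z_m$, for some $j$ with $\rho_{j-1}\le Y+1/m$.

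An update with $z_i$ adds $\alpha$ to $S$ and $\alpha/\rho_i$ to $Y$. By Lemma 6, the ratio of the mean increments of $S$ and $Y$ is

$$\frac{\sum_{i\ge j}n_i\rho_i}{\sum_{i\ge j}n_i}\le\rho_{j-1}+\frac{2(k+1)}m\le Y+\beta .$$

Thus $V=Y^2/2+\beta Y-S$ has nonnegative mean increments, and (12) gives

$$S\le Y(Y/2+\beta)+\alpha^{1/3}\le\Big(1-\frac3{2m}\Big)Y+\alpha^{1/3}.$$

For small $\alpha$ this prevents an exit from the region. At the end $z_m$ is satisfied, so (13) and (14) hold and $r_\infty\ge Y\ge\rho-1/m=2-(4k+11)/m$. ■

### 4.2 Fixed Learning Rates

Let $p=2$ and fix $\kappa>0$. To approach the ratio $a$, almost every update must use an example of almost full norm whose score is just below one. We arrange the examples in levels of mutually orthogonal vectors. Updates within a level do not disturb each other, and completing a level brings the next one just below the threshold.

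In this section and in Appendix A, $\alpha\to0$ and constants may depend on $\kappa$. We set

$$\Lambda=\ln(1/\alpha),\qquad m=\lceil\Lambda^{1/2}\rceil,\qquad Q=\exp(\Lambda^{2/3}),\qquad\nu=\lceil1/\kappa\rceil+1 .$$

The next lemma, proved in Appendix A, gives the means $u_j$ and the sizes $K_j$ of the levels.

**Lemma 9** *There are a unit vector $v$, vectors $u_1,\dots,u_H$ with $v\cdot u_j=1$, and integers $K_j\ge Q$ with the following properties. Let*

$$\kappa_j=\alpha K_j\|u_j\|^2,\qquad W_2=\nu\alpha K_1u_1,\qquad W_{j+1}=W_j+\alpha K_ju_j\quad(j\ge2).$$

*Then, uniformly in the indices:*

1. *$\kappa_1=1/(\nu-\frac12)\le\kappa$. For $j\ge2$, $\kappa-o(1)\le\kappa_j\le\kappa$ and $u_j\cdot W_j=1-\delta_j$ with $0<\delta_j=o(1)$.*
2. *$\alpha|u_j\cdot u_k|\le\delta_j/\Lambda^5$ for $j\ge2$ and $k\le j+m+1$.*
3. *$u_j\cdot W_k\ge1+c_0$ for $j<k\le H+1$, where $c_0>0$ is a constant.*
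4. *$v\cdot W_{H+1}\ge a-O(\alpha Q^2)$.*
5. *$H=O(\Lambda)$ and $\sum_j\ln K_j\le(1+o(1))\Lambda^2/(2\ln b)$.*

**Theorem 10** *For fixed $\kappa>0$, as $N\to\infty$,*

$$\Delta_2(N,\kappa)\le\exp\big(-(1-o(1))\sqrt{2\ln b\,\ln N}\big).$$

*One kernel suffices.*

**Proof** *The data.* Level $j$ consists of $K_j$ orthogonal vectors of squared norm $K_j\|u_j\|^2$ and mean $u_j$. They are obtained by adding to $u_j$ the vertices of a centered regular simplex, placed in new coordinates reserved for this level. Each such vector has $v\cdot z=1$ and $\alpha\|z\|^2=\kappa_j\le\kappa$.

Suppose that an example of level $j$ has been used in $n$ updates, and that each level $k$ has been used in $n_k$ updates in total. The score of the example is then

$$\kappa_jn+\alpha\sum_{k\ne j}n_k\,u_j\cdot u_k. \tag{15}$$

Give each example of level $j$ the multiplicity $M_j=\prod_{k>j}K_k$. By Property 5, the logarithm of the size of the training set is at most $(1+o(1))\Lambda^2/(2\ln b)$.

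*The draws.* Rescale time so that each copy is drawn at Poisson rate one. Put $T_0=0$ and $T_j=\Lambda^2/M_j$. Call $(T_{j-1},T_j]$ window $j$, and call a draw of level $j$ *early* if it precedes that window. With probability $1-o(\alpha)$, the following three events all hold.

- Every example is drawn at least $\nu$ times in its own window. Indeed, each of these $O(\Lambda/\alpha)$ Poisson counts has mean at least $\Lambda^2/2$.
- There are at most $\Lambda^4$ early draws. Their number is Poisson with mean $\sum_jK_jM_jT_{j-1}\le H\Lambda^2$.
- For every $j$, no level $k>j+m+1$ is drawn by time $T_j$. For each pair $j,k$, the mean number of such draws is $\Lambda^2/(K_{j+1}\cdots K_{k-1})\le\Lambda^2\exp(-\Lambda^{7/6})$.

*The run.* Assume these events. Give each example a quota of $\nu$ updates in level one, and of one update in the other levels. We claim that a draw which is not early causes an update exactly when its example is below quota.

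Suppose that the claim has held so far, and that we are in window $h$. All examples in levels before $h$ have then met their quotas. Updates beyond a quota, and updates in levels after $h$, come from early draws. There are at most $\Lambda^4$ of them, all in levels $k\le h+m+1$. Since $\alpha|u_j\cdot u_k|\le\kappa/Q$, they contribute $o(1)$ to the sum in (15). There are three cases.

- The draw is from level $h=1$. Its score is $n/(\nu-\frac12)+o(1)$, which is below one exactly when $n<\nu$.
- The draw is from level $h\ge2$. By Properties 1 and 2, its score is within $\delta_h/\Lambda$ of $\kappa_hn+1-\delta_h$. It is below one exactly when $n=0$.
- The draw is from a level $j<h$. Its score is at least $u_j\cdot W-o(1)$, for some $W$ on the segment $[W_h,W_{h+1}]$. By Property 3 it exceeds one.

This proves the claim. Every quota is therefore met, and

$$r_\infty\ge v\cdot w_\infty\ge v\cdot W_{H+1}\ge a-O(\alpha Q^2).$$

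Including the failure probability, we get $\varepsilon=O(\alpha Q^2)=e^{-(1-o(1))\Lambda}$. For any fixed $\zeta\in(0,1)$ and large $N$, the choice $\Lambda=(1-\zeta)\sqrt{2\ln b\ln N}$ uses at most $N$ examples. Letting $\zeta\to0$ completes the proof. ■

Combining Theorems 3 and 5 with Theorems 7, 8 and 10 gives the announced asymptotics.

**Corollary 11** *Let $N\to\infty$. If $\kappa\ln N\to0$, then*

$$\Delta_2(N,\kappa)\sim\frac{\pi^2}{\ln N},\qquad\inf_{1<p\le2}\Delta_p(N,\kappa)\sim\frac4{\ln N},$$

*and $4-o(1)\le\Delta_p(N,\kappa)\ln N\le\pi^2+o(1)$ uniformly in $p$. If $\kappa>0$ is fixed, then*

$$\ln\frac1{\Delta_2(N,\kappa)}\sim\sqrt{2\ln(1+\kappa)\ln N}.$$

## 5. Conclusions and Discussion

On separable data, the factor two in the guarantee for the first stage of OBSCURE cannot be replaced by a smaller constant, for any $p$ and however small the learning rate. For $p=2$, the best constant at every learning rate is exactly $2+\eta L^2/2$. Random sampling improves on these constants only by the vanishing amounts in Corollary 11.

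The near optimality observed by Orabona et al. (2012) must therefore come from properties of their data. In the worst case, with weak regularization, the first stage ends with almost four times the optimal MKL objective. For $p$ close to one it can also put almost all its weight on a kernel that the optimum almost ignores. The second stage is thus needed for kernel selection as well as for the objective value.

Three questions remain open. For a fixed $p\in(1,2)$ and small rates, we place the constant only between $4$ and $\pi^2$. For $p<2$ and a fixed rate, we have no example matching Theorem 5. We also have not determined the transition between the two regimes, when $\kappa\to0$ but $\kappa\ln N$ does not.

## Appendix A. Proof of Lemma 9

The points $W_j$ will stay close to the sphere with diameter $[0,av]$. While they are small we periodically change direction, so that an extra update in one of the first levels has little effect on much later levels.

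**Construction.** Let $v,E_1,E_2,\dots$ be orthonormal. Let $f_1,f_2,\dots$ be the sequence made of $m$ copies of $E_1$, one of $(E_1+E_2)/\sqrt2$, $m$ copies of $E_2$, one of $(E_2+E_3)/\sqrt2$, and so on. Then $f_j\cdot f_k\ge0$, with equality if $|j-k|>m+1$.

Put $X_1=Q\sqrt\alpha$, $K_1=\lceil Q^2\rceil$, and $u_1=v+c_1f_1$, where $c_1>0$ is chosen to make $\kappa_1=1/(\nu-\frac12)$. For $j\ge2$, given a unit vector $g_j\perp v$, define

$$S_j=v\cdot W_j,\qquad X_j=g_j\cdot W_j,\qquad\delta_j=\frac{\alpha Q}{X_j^2},\qquad c_j=\frac{1-S_j-\delta_j}{X_j},$$

$$u_j=v+c_jg_j,\qquad K_j=\Big\lfloor\frac{\kappa}{\alpha\|u_j\|^2}\Big\rfloor .$$

These definitions give $u_j\cdot W_j=1-\delta_j$ and $0\le\kappa-\kappa_j\le\alpha\|u_j\|^2$.

In the first phase $g_j=f_j$. The second phase begins at the first index $j_0$ with $f_{j_0}\cdot W_{j_0}\ge e^{-m}$. From then on $g_j=g$, the unit vector along $W_{j_0}-S_{j_0}v$. We stop at the first index $H+1>j_0$ with $X_{H+1}<X_1$.

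The estimates below are proved by induction over the first $\Lambda^2$ indices. They will show that the construction stops after $O(\Lambda)$ of them.

**First phase.** We have $c_1=\Theta(1/X_1)$, $X_2=\Theta(X_1)$, and $S_2=O(\alpha Q^2)$. As long as $X_2\le X_j<e^{-m}$, we have $\delta_j=O(1/Q)$ and $S_j=O(\Lambda^2e^{-2m})=o(1)$. Therefore

$$c_j\sim1/X_j,\qquad\alpha K_j\sim\kappa X_j^2,\qquad\alpha K_jc_j\sim\kappa X_j .$$

The ratio $f_{j+1}\cdot W_{j+1}/X_j$ is thus $b+o(1)$ when $f_{j+1}=f_j$. In the other two steps of each period of length $m+1$, it is $b/\sqrt2+o(1)$ and $\kappa/\sqrt2+o(1)$. Hence $X_j\ge X_2$ persists, and

$$\ln(X_j/X_1)=(1+o(1))\,j\ln b+O(1).$$

It follows that $j_0\sim\Lambda/(2\ln b)$ and $\ln K_j=2j\ln b+o(\Lambda)$. So

$$\sum_{j<j_0}\ln K_j=(1+o(1))\frac{\Lambda^2}{4\ln b}. \tag{16}$$

At the change of phase, $X_{j_0-1}=\Theta(e^{-m})$ and $e^{-m}\le X_{j_0}=O(\Lambda e^{-m})$.

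**Distance from the sphere.** Let $G_j=aS_j-\|W_j\|^2$. Then $G_2=S_2(a-\nu\kappa_1)$ is nonnegative and $O(\alpha Q^2)$. For $j\ge2$,

$$G_{j+1}-G_j=\alpha K_j(2\delta_j+\kappa-\kappa_j).$$

This increment is nonnegative, and it is $O(\alpha Q)$ whenever $\alpha K_j=O(X_j^2)$. That bound holds in the first phase, and the induction below preserves it. Thus $0\le G_j=O(\alpha Q^2)$.

**Second phase.** Here $W_j=S_jv+X_jg$, so

$$X_j^2=S_j(a-S_j)-G_j. \tag{17}$$

In particular, $S_j$ and $X_j$ are at most $a$. While $X_j\ge X_1$ we have $\delta_j\le1/Q$, and

$$X_j^2\|u_j\|^2=X_j^2+(1-S_j-\delta_j)^2=1+\kappa S_j+o(1).$$

Consequently

$$S_{j+1}-S_j=\alpha K_j=\Theta(X_j^2),\qquad\frac{X_{j+1}}{X_j}=\frac b{1+\kappa S_j}+o(1). \tag{18}$$

In both phases we now have $\|u_j\|=\Theta(1/X_j)$ and $X_j=\Omega(X_1)$. This gives $K_j\ge Q$ and Property 1.

Fix $\zeta\in(0,1/2]$ and split the second phase into three stretches.

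- While $S_j\le\zeta$, $X_j$ grows geometrically from at least $e^{-m}$. This lasts $O(m)$ steps.
- While $\zeta<S_j<a-\zeta$, (17) bounds $X_j$ below by a constant. By (18) this lasts $O_\zeta(1)$ steps.
- Afterwards $X_j$ decreases at each step, by the factor $1/b+O(\zeta)+o(1)<1$.

Thus $H=O(\Lambda)$. Since $\ln K_j=\Lambda+2\ln X_j+O(1)$, the second phase contributes at most $(1+O(\zeta)+o(1))\Lambda^2/(4\ln b)$ to $\sum_j\ln K_j$. As $\zeta$ is arbitrary, this and (16) give Property 5. The construction stops in the third stretch with $0<X_{H+1}<X_1$, so (17) gives Property 4.

**Property 3.** Fix $j$. The sequence $u_j\cdot W_k$, for $k>j$, starts at $1-\delta_j+\kappa_j$, or at $\nu\kappa_1$ if $j=1$. Both values exceed one by a constant. Its increments have the sign of $u_j\cdot u_k$, which is positive for $k<j_0$.

For $k\ge j_0$ we have $u_j\cdot u_k=1+(u_j\cdot g)c_k$. In this range $c_k$ decreases, because $u_k\cdot W_{k+1}>1>u_{k+1}\cdot W_{k+1}$ and $X_{k+1}>0$.

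If $u_j\cdot g<0$, then $j\ge j_0$ and $c_k<c_j<0$, so all increments are positive. Otherwise their sign changes at most once, from positive to negative. The minimum of the sequence is then at one of its ends, and its last term is at least $S_{H+1}=a-o(1)$.

**Property 2.** Since $\Lambda^5e^{O(m)}=o(Q)$, it suffices to show that

$$|u_j\cdot u_k|\le e^{O(m)}/X_j^2\qquad\text{for }k\le j+m+1 .$$

This follows from the Cauchy–Schwarz inequality whenever $X_k\ge e^{-O(m)}X_j$. That condition holds for $|j-k|\le m+1$, since consecutive ratios of the $X_i$ are $\Theta(1)$, apart from one factor $O(\Lambda)$ at $j_0$. It also holds for $j_0\le k<j$, since then either $X_k\ge e^{-m}$ or $k$ is in the decreasing stretch.

It remains to treat $k<j_0$ with $k<j-m-1$. If $j<j_0$, then $u_j\cdot u_k=1$. If $j\ge j_0$, note that only levels within distance $m+1$ of $k$ contribute to $f_k\cdot W_{j_0}$. Hence $f_k\cdot W_{j_0}\le e^{O(m)}X_k$, and

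$$0\le u_k\cdot g=c_k\,\frac{f_k\cdot W_{j_0}}{X_{j_0}}\le e^{O(m)}.$$

Therefore $|u_j\cdot u_k|\le1+e^{O(m)}|c_j|\le e^{O(m)}/X_j^2$. ■
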